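# On temperature in linear self-distillation: when does cross-entropy exaggerate the bias?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagarajan et al. proved that, in least-squares regression, self-distillation exaggerates the bias of gradient flow towards the top eigendirections of the data. Their experiments suggest that the same holds for cross-entropy. We study how far the theorem extends to that loss, for linear classifiers trained by gradient flow from zero. The answer depends on the distillation temperature $\tau$.

For orthogonal inputs, $K\ge2$ classes and $\tau\le4$, the theorem holds if and only if $\tau\ge\tau_K$, where $\tau_K\in(1,1.3]$ is explicit. In particular, it fails at temperature one for every $K$. As $K\to\infty$, it also fails above a second threshold, $(1+o(1))\log\log K/\log\log\log K$, and logit matching can violate it by an arbitrarily large factor. In the same model, we determine the largest possible exaggeration for $K\ge4$ and $1\le\tau<\infty$, up to a factor depending only on the eigenvalue ratio.

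For two classes and centered Gaussian inputs with the population loss, the theorem holds for logit matching and fails at every finite temperature. Together, our examples show that no temperature makes the theorem true for all classification datasets.

## 1 Introduction

Knowledge distillation trains a student on the softened predictions of a teacher [2]. Students often fail to reproduce those predictions, even when they share the teacher's architecture [3], and they can nevertheless outperform the teacher [4].

Nagarajan et al. [1] explain this through the bias of gradient descent. Their Theorem 4.1 compares a least-squares teacher and its student at moments when both have the same component along one eigendirection. It states that the student then has a smaller component along any lower eigendirection. We call this conclusion *exaggeration*. It requires nothing of the stopping times or of the size of the eigenvalue gap.

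Classifiers, however, are distilled with a tempered cross-entropy loss. For this loss, the evidence for exaggeration in [1] is experimental and was collected at temperature $4$. Does the theorem itself survive the change of loss? One might expect it to hold at temperature one, where teacher and student use the same loss, or at infinite temperature, where the student solves a least-squares problem. Both expectations are false. Our results, all for linear models and gradient flow from zero, are as follows.

(i) **Two temperature thresholds.** On orthogonal inputs, exaggeration is guaranteed for every $K$ when $1.3\le\tau\le4$. We find the lowest valid temperature exactly for each $K$, and the highest to leading order as $K\to\infty$ (Theorem 3.1).

(ii) **The size of the effect.** Let $\kappa<1$ be the ratio of the two eigenvalues. With squared loss, the student's lower component is at least $\kappa$ times the teacher's. With cross-entropy on orthogonal inputs, $K\ge4$ and $1\le\tau<\infty$, the smallest possible factor is $\Theta_\kappa(K^{-(1-\kappa)/\tau})$. With logit matching and many classes, the factor can instead approach $1/\kappa$ (Theorem 3.2).

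(iii) **The same threshold governs confidence.** On orthogonal inputs with $K\ge23$ and $\tau\le4$, consider the points to which the student gives probability at least $1/2$. On these points, the student-teacher confidence plot is guaranteed to have slope above one exactly when $\tau\ge\tau_K$ (Corollary 4.1).

(iv) **No universal temperature.** For two classes and a centered Gaussian population, only logit matching guarantees exaggeration (Theorem 5.1). The counterexamples carry over to finite datasets with invertible Gram matrix, the setting of [1].

## 2 Background and Notation

**Training.** A linear classifier has logits $W^\top x\in\mathbb R^K$. The teacher $W(t)$ follows gradient flow from zero on the cross-entropy loss with one-hot labels. Fix a stopping time $T>0$. The student $\tilde W(\tilde t)$ follows gradient flow from zero, on the same inputs, with per-example loss
$$
-\tau^2\sum_{j=1}^K \operatorname{softmax}_j\!\big(W(T)^\top x/\tau\big)\,\log\operatorname{softmax}_j\!\big(\tilde W^\top x/\tau\big).
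$$
We write $\tau=\infty$ for *logit matching*, whose loss is $\frac12\|\tilde W^\top x-W(T)^\top x\|^2$. Up to scale, this is the high-temperature limit [2]. Constant factors in a loss only rescale time, and we drop them freely.

**Exaggeration.** Let $v_1,v_2$ be unit eigenvectors of the input second-moment matrix, with eigenvalues $\lambda_1>\lambda_2>0$. Put $\kappa=\lambda_2/\lambda_1$. As in [1], the component of $W$ along $v$ is $\|W^\top v\|$, and we consider directions along which the teacher's component is nonzero. Times $t,\tilde t>0$ are *matched* if $\|\tilde W(\tilde t)^\top v_1\|=\|W(t)^\top v_1\|$. At matched times, define
$$
R=\frac{\|\tilde W(\tilde t)^\top v_2\|}{\|W(t)^\top v_2\|}.
$$
A temperature is *exaggerating* for a family of datasets if $R<1$ for every dataset in the family, every $T$, every such pair of directions and all matched times.

For comparison, the closed forms in [1] give $R=\chi(T)\chi(\tilde t)/\chi(t)$ under squared loss, where $\chi(s)=(1-e^{-\lambda_2s})/(1-e^{-\lambda_1s})$. The function $\chi$ increases from $\kappa$ to $1$, and $\tilde t>t$ at matched times. So squared loss always gives $\kappa\le R<1$.

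## 3 Exaggeration requires a moderate temperature

**Setup.** Suppose the training inputs $x_i$ are nonzero and pairwise orthogonal, with arbitrary labels $y_i$. The eigendirections are then the inputs themselves, with eigenvalues $\lambda_i=\|x_i\|^2$. Under squared loss, any dataset with invertible Gram matrix can be put in this form by an orthogonal transformation of its rows. Under cross-entropy, orthogonality is a real restriction.

Let $M=K-1$ and $L=\log M$. Define
$$
p(z)=\frac{e^z}{e^z+M},\qquad q(z)=p(z/\tau),
$$
with $q(z)=z$ when $\tau=\infty$. A bar denotes a complement, as in $\bar p=1-p$.

By symmetry among the incorrect classes, the teacher's logits on $x_i$ are $z_i(e_{y_i}-\mathbf 1/K)$ for a scalar margin $z_i$. The student's logits have the same form, with margin $\tilde z_i$. Writing $a_i=z_i(T)$, the two flows are
$$
\dot z_i=\lambda_i\,\bar p(z_i),\qquad \dot{\tilde z}_i=\lambda_i\big(q(a_i)-q(\tilde z_i)\big). \tag{1}
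$$
Matching means $\tilde z_1=z_1$, and then $R=\tilde z_2/z_2$. The teacher's equation integrates to $H(z_i)=\lambda_it$, where $H(z)=z+(e^z-1)/M$. Its margin therefore has derivative $h(z_i)$ with respect to $\log\lambda_i$, where
$$
h(z)=\frac{H(z)}{H'(z)}=H(z)\bar p(z)=1+\Big(z-1-\frac1M\Big)\bar p(z). \tag{2}
$$
Define the *critical temperature*
$$
\tau_K=\min\big\{\tau>0:\ h(a)\big(2p(a/\tau)-1\big)\le\tau\ \text{ for all }a>0\big\}. \tag{3}
$$
Numerically, $\tau_2\approx1.006$ and $\tau_{1000}\approx1.10$.

**Theorem 3.1** (proof in §B). *Let $\mathcal T_K\subseteq(0,\infty]$ be the set of exaggerating temperatures for orthogonal datasets with $K$ classes.*

*(a) For every $K\ge2$,*
$$
\mathcal T_K\cap(0,4]=[\tau_K,4],\qquad 1<\tau_K\le1.3.
$$
*Moreover, $\mathcal T_2=[\tau_2,\infty]$, and $\tau_K=1+(\log L+O(1))/L$ as $K\to\infty$.*

*(b) Fix $\eta\in(0,1)$ and put $\tau_K^+=\log L/\log\log L$. For all sufficiently large $K$,*
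$$
[\tau_K,(1-\eta)\tau_K^+]\ \subseteq\ \mathcal T_K\ \subseteq\ [\tau_K,(1+\eta)\tau_K^+].
$$

*(c) Logit matching is not exaggerating for $K=1000$.*

The two thresholds have different causes. Near its target, the student converges at rate $\lambda q'(a)$. A larger eigenvalue also makes the teacher more confident, which can reduce $q'(a)$. Below $\tau_K$ this second effect can win, so that a higher direction converges more slowly. Most of the proof is spent showing that, for $\tau\le4$, this late-time obstruction is the only one.

The upper threshold comes from the teacher. With many classes, its margins grow at nearly constant speed until they approach $\log K$. A logit-matching student slows down from the start, and it slows down first along its top direction. This gives its lower direction time to overtake the teacher's.

### 3.1 How large the effect can be

**Theorem 3.2** (proof in §C). *Consider orthogonal inputs with a fixed eigenvalue ratio $\kappa\in(0,1)$.*

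*(a) For $K\ge4$ and $1\le\tau<\infty$, the infimum of $R$ over $T$ and matched times satisfies*
$$
\frac{\kappa^3}{8}\,M^{-(1-\kappa)/\tau}\ \le\ \inf R\ \le\ 6\,M^{-(1-\kappa)/\tau}.
$$

*(b) Stop the teacher when $\lambda_2T=L^2$ in (1). Fix $\alpha\in(0,1)$, and match the models at $z_1=\tilde z_1=\alpha a_1$. As $K\to\infty$ with $\tau$ fixed, $p(a_1)$ and $p(a_2)$ tend to $1$, and*
$$
R\ \longrightarrow\
\begin{cases}
1, & \tau=1,\\[2pt]
\kappa^{1/\tau}, & 1<\tau<\infty,\\[2pt]
\dfrac{1-(1-\alpha)^\kappa}{\kappa\alpha}, & \tau=\infty.
\end{cases}
$$

The last limit exceeds $1$ for every $\alpha$ and tends to $1/\kappa$ as $\alpha\to1$. Thus the same confident teacher produces three different outcomes. In the limit, temperature one preserves its bias, a fixed higher temperature strengthens it, and logit matching weakens it at every intermediate point of the path.

## 4 Connecting temperature to confidence and predictions

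**Confidence.** The second phenomenon reported in [1] is that students underfit their teachers' low-confidence points. It is measured by plotting student log-odds against teacher log-odds, and a slope above one is read as exaggerated confidence.

For orthogonal inputs, the plotted points are $(a_i-L,\tilde z_i-L)$. For fixed $T$ and $\tilde t$, they lie on a smooth curve below the diagonal, parametrized by $\lambda$.

**Corollary 4.1** (proof in §C). *Let $K\ge23$ and $\tau\le4$. The following are equivalent:*

1. *For all $T,\tilde t>0$, this curve has slope greater than one wherever $p(\tilde z)\ge1/2$.*
2. *$\tau\ge\tau_K$.*

In this setting, the two exaggerations of [1] are therefore guaranteed at the same temperatures.

**Predictions.** Temperature can also decide whether disobeying the teacher pays. Take the teacher of Theorem 3.2(b), with $y_1\ne y_2$. Fix $1<\tau<\infty$ and $\kappa^{1+1/\tau}<\beta<\kappa$. Consider the test input $\beta x_1/\lambda_1+x_2/\lambda_2$ with true label $y_1$, so that the lower direction is a misleading feature.

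**Corollary 4.2** (proof in §C). *For large $K$, the temperature-$\tau$ student, stopped as in Theorem 3.2(b), classifies this input correctly. The teacher, the temperature-one student and the logit-matching student misclassify it at all positive times.*

## 5 No temperature works for all data

Gaussian inputs are a second family on which cross-entropy training remains a spectral filter. Take labels $y\in\{\pm1\}$, logits $(w^\top x,-w^\top x)$ and $x\sim N(0,\Sigma)$ with $\Sigma\succ0$. Both models minimize population losses. The conditional law of $y$ given $x$ is arbitrary.

**Theorem 5.1** (proof in §D). *For this family, $\tau=\infty$ is the only exaggerating temperature. More precisely:*

*(a) Under logit matching, $R<1$ for every covariance and label distribution.*

*(b) Let $\tau<\infty$. Let $R_0<\tau/\sqrt{\tau^2-1}$ if $\tau>1$, and let $R_0$ be any real number if $\tau\le1$. Then there is an instance in $\mathbb R^3$ with $R>R_0$. There is also a finite binary dataset with invertible Gram matrix on which $R>R_0$.*

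Part (b) rules out every finite temperature as a general guarantee, and Theorem 3.1(c) rules out $\tau=\infty$.

## 6 Relation to Existing Work

**Distillation as spectral regularization.** Mobahi et al. [5] showed that self-distillation amplifies Hilbert-space regularization, and Dong et al. [6] connected distillation to early stopping. The matched-time comparison that we study is due to [1]. Later work quantifies the gains from repeated distillation [7], proves its optimality among spectral estimators in spiked models [8], and analyzes transfer under stochastic gradient descent [9]. The comparisons in [1, 5, 7–9] use squared loss, which has no temperature.

**Distillation with cross-entropy.** Existing analyses describe the limit of a linear student [10], regularized minimizers [11–13], or the asymptotic efficiency of stochastic gradient descent [14]. To our knowledge, none determines when the student's path is more spectrally biased than the teacher's. Temperature has been studied in a solvable model [12] and experimentally [15]. The idea that distillation reweights examples by teacher confidence appears in [4, 16], and it is the mechanism behind Theorem 3.2(a).

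**Tools.** The scalar dynamics of one-hot training on orthogonal inputs are known from work on associative memories and class imbalance [17, 18]. Theorem 5.1 uses Stein's identity and the classical rule of signs for Laplace transforms.

## 7 Discussion and Future Work

Under cross-entropy, exaggeration depends on the temperature and the number of classes. The temperature $4$ used in the eigenspace experiments of [1] lies in the range that we prove valid for every $K$ on orthogonal data. Repeating those experiments at $\tau=1$, and with logit matching on many classes, would test whether the thresholds persist in neural networks.

Two mathematical questions remain open. We do not know whether $\mathcal T_K$ is an interval for every $K$. We also do not know the largest possible $R$ for Gaussian inputs at a given finite $\tau>1$.

# Appendix

## A Limitations

1. The positive results require orthogonal inputs or a Gaussian population. They do not cover feature learning.
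2. A temperature fails as soon as one comparison violates $R<1$, and the violation can be small. Theorems 3.2(b) and 5.1(b) give cases where it is large. The second uses a top component that has nearly converged, so it is sensitive to exact matching.
3. The upper threshold grows extremely slowly. Theorem 3.1(b) gives no numerical recommendation for practical $K$.
4. Corollary 4.2 concerns a constructed test input. It is not a risk bound for i.i.d. data.

## B Proof of Theorem 3.1

We repeatedly use $h(0)=0$, $h'=1-hp$ and $z\bar p(z)\le h(z)\le z$ for $z\ge0$.

### B.1 Reduction to one inequality

Fix $T$ and $\tilde t$. Regard the teacher's final margin $a$ and the student's margin, written $z$ in this section, as functions of $\lambda$. The teacher passes through margin $z$ at time $H(z)/\lambda$. Exaggeration says exactly that this time is strictly increasing in $\lambda$.

Put $\delta(u)=q(a)-q(u)$. By (1), $\int_0^z du/\delta(u)=\lambda\tilde t$. Differentiating and using $\lambda\,\partial_\lambda a=h(a)$ gives
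$$
\lambda\,\partial_\lambda z=Y(z,a):=\int_0^z\frac{\delta(z)}{\delta(u)}\Big(1+\frac{h(a)q'(a)}{\delta(u)}\Big)du. \tag{4}
$$
The derivative of $\log(H(z)/\lambda)$ with respect to $\log\lambda$ is $Y/h(z)-1$. Every pair $0<z<a$ occurs for suitable $T$ and $\tilde t$. Hence $\tau\in\mathcal T_K$ if $Y(z,a)>h(z)$ for all such pairs, and $\tau\notin\mathcal T_K$ if $Y(z,a)<h(z)$ for one pair.

Now fix $a$ and set $\Psi(z)=(Y(z,a)-h(z))/\delta(z)$. Then $\Psi(0)=0$ and $\Psi'=F/\delta^2$, where
$$
F(z)=h(a)q'(a)-h(z)q'(z)+h(z)p(z)\delta(z). \tag{5}
$$
Since $F(0)>0$, the function $\Psi$ is initially positive.

For finite $\tau$, define
$$
Q=q(a),\quad \Delta=a-z,\quad \omega(s)=\frac1{e^{s/\tau}-1},\quad E(u)=1+\frac{h(u)(1-2q(u))}{\tau}.
$$
The condition in (3) says that $E\ge0$ everywhere. Since $(\log(Hq'))'=E/h$, it is equivalent to $Hq'$ being nondecreasing.

From $\tau q'=q\bar q$ and $q(u)/\bar q(u)=e^{u/\tau}/M$, we obtain
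$$
\delta(u)=Q\bar q(u)\big(1-e^{-(a-u)/\tau}\big), \tag{6}
$$
$$
\frac{\tau q'(a)}{\delta(u)}=\bar Q+\omega(a-u),\qquad \frac{\tau q'(u)}{\delta(u)}=q(u)+\omega(a-u). \tag{7}
$$
Subtracting the identities in (7) gives $q'(a)/\delta^2=(1/\delta)'+(1-2Q)/(\tau\delta)+1/\tau$. We integrate this and use $Q\bar Q/\delta(u)=\bar Q+\omega(a-u)$ to get
$$
\begin{aligned}
Q\bar Q\,\Psi(z)={}&\bar Q\big(z-h(z)\big)+\frac{\bar Q^2z\,h(a)}{\tau}-\big(h(z)-h(a)\big)\omega(\Delta)\\
&+E(a)\int_0^z\omega(a-u)\,du-h(a)\omega(a).
\end{aligned} \tag{8}
$$

### B.2 The lower threshold

The left side of the inequality in (3) decreases with $\tau$, so the temperatures satisfying the condition form a closed half-line. If $\tau<\tau_K$, choose $a$ with $E(a)<0$. As $z\uparrow a$, the integral in (8) diverges while the other terms stay bounded. Thus $\Psi\to-\infty$, and $\tau\notin\mathcal T_K$.

At $\tau=1$, (2) gives $h(a)(1-2\bar p(a))>1$ for large $a$. Hence $\tau_K>1$.

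For upper bounds on $\tau_K$, write $a=\tau(L+s)$ and $\varepsilon=1-1/\tau$. Then $2q(a)-1=\tanh(s/2)$, so only $s>0$ matters. By (2),
$$
h(a)\le1+(a-1)_+e^{-\varepsilon a-s}\le1+\frac{e^{-1-\varepsilon}}{\varepsilon}\,e^{-s}.
$$
At $\tau=1.3$, the last coefficient is below $1.27$. Also $e^{-s}\tanh(s/2)\le3-2\sqrt2$. Therefore $h(a)\tanh(s/2)<1.22$, which gives $\tau_K\le1.3$.

Next take $\tau=1+(\log L)/L$, with $L\ge e$. Then
$$
h(a)\le1+ae^{L-a}=1+\tau(1+s/L)e^{-\tau s}\le\tau(1+e^{-s}),
$$
so $h(a)\tanh(s/2)\le\tau$. On the other hand, for $\tau=1+(\log L-3)/L$ and $s=1$, we have $\tau\to1$ and $h(a)\tanh(1/2)\to(1+e^2)\tanh(1/2)>1$. This proves the asymptotic formula for $\tau_K$.

### B.3 Where a first violation could occur

Assume $\tau_K\le\tau<\infty$. Then $\varepsilon=1-1/\tau>0$, and $q\le p$ on $[0,\infty)$. Write
$$
P=p(z),\qquad B=\bar p(a),\qquad \zeta=z-1-1/M,
$$
so that $h(z)=1+\zeta\bar P$ and $h(a)=1+(\zeta+\Delta)B$. We will also use the identity
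$$
P/q(z)=P+\bar Pe^{\varepsilon z}. \tag{9}
$$
By (5) and (7),
$$
\frac{\tau F(z)}{\delta(z)}=h(a)\bar Q+h(z)\big(\tau P-q(z)\big)-\big(h(z)-h(a)\big)\omega(\Delta). \tag{10}
$$

Suppose $F(z)\le0$ at some $z\in(0,a)$. Then (10) gives $h(z)>h(a)$. So $h'(u)<0$, that is, $h(u)p(u)>1$, for some $u\in(z,a)$. By (2), $h$ exceeds $1$ exactly on $(1+1/M,\infty)$. Together with (5), this shows
$$
F(z)\le0\quad\Longrightarrow\quad h(z)>h(a)>1,\quad\zeta>0,\quad P\delta(z)<q'(z),\quad ae^{a-L}>1. \tag{11}
$$

**Lemma B.1.** *If $L\le z\le a$, then $F(z)\ge0$.*

*Proof.* On $[L,\infty)$ we have $p\ge1/2$, so
$$
\big(\log(q'/p')\big)'=\frac{1-2q}\tau+2p-1\ge\varepsilon(2p-1)\ge0.
$$
Now use $hq'=Hq'\bar p$, $hp=Hp'$ and the monotonicity of $Hq'$ in (5):
$$
F(z)\ge H(z)\int_z^a\big(p'(z)q'(u)-q'(z)p'(u)\big)du\ge0.\qquad\square
$$

The same argument applies when $q(z)=z$. Since $L=0$ for two classes, this already proves $\mathcal T_2=[\tau_2,\infty]$.

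**Lemma B.2.** *If $Q\ge1/2$, then $F\ge0$ on $[0,a]$.*

*Proof.* Otherwise, by Lemma B.1, $F$ has a negative minimum at an interior point $z<L$. We omit the argument $z$ below. Differentiating (5) gives
$$
0=F'=P\big(1+h(1-2P)\big)\delta-q'E.
$$
Since $q\le P\le1/2$, we have $E\ge(1+h(1-2P))/\tau$. Hence $P\delta\ge q'/\tau$, and $F<0$ implies
$$
h(a)Q\bar Q<\varepsilon h\,q\bar q. \tag{12}
$$
By (9), $P/q-1/\tau\ge\varepsilon(1+\bar Pz)\ge\varepsilon h$. Using $P\delta<q'$ from (11),
$$
\bar Q=\bar q-\delta>\frac{q\bar q}{P}\Big(\frac Pq-\frac1\tau\Big)\ge\frac{\varepsilon h\,q\bar q}{P}.
$$
Since $h(a)Q>1/2\ge P$, this contradicts (12). $\square$

Suppose now that $\Psi$ has a first zero $z\in(0,a)$. Then $F(z)\le0$, and the two lemmas force $P\le1/2$ and $Q<1/2$. Since $e^\Delta=\bar P\bar B/(PB)$, we have $P+B<1$. Define
$$
S_\tau=\frac{1-P-B}{e^{\Delta/\tau}-1}=PB\,\frac{e^\Delta-1}{e^{\Delta/\tau}-1}.
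$$
Then $(h(z)-h(a))\omega(\Delta)=\zeta S_\tau-\Delta B\omega(\Delta)$. Substitute this in (10), and use $\bar Q\ge1/2$ and $\Delta(\omega(\Delta)+\frac12)=\frac\Delta2\coth\frac\Delta{2\tau}\ge\tau$. We obtain
$$
\zeta S_\tau\ \ge\ \bar Q+(\zeta/2+\tau)B+(\tau-1)\zeta P\bar P. \tag{13}
$$

Next use $\Psi(z)=0$ in (8). Its second line is nonnegative, because $E(a)\ge1$, $\omega$ is decreasing and $h(a)<h(z)\le z$. Also $z-h(z)\ge\zeta P$ and $zh(a)\ge\zeta(1+zB)$. Dividing by $\zeta$ gives
$$
S_\tau\ \ge\ \bar QP+\frac{\bar Q^2(1+zB)}{\tau}. \tag{14}
$$

### B.4 Excluding the violation

We derive a contradiction from (13) and (14) in three ranges of $\tau$. When the subscript of $S$ varies, $P$, $B$ and $\Delta$ are held fixed.

**Case 1: $\tau\le2$.** We have $S_1=PB\le B/2$. We claim that
$$
S_2=PB+\sqrt{P\bar PB\bar B}\le B/2+P\bar P.
$$
This is immediate if $B\le P$. If $B>P$, then $0<1-B-P<1-2P$, and the arithmetic-geometric mean inequality gives
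$$
\sqrt{P\bar PB\bar B}\le P\bar P+\tfrac12(B-P)(1-B-P)\le P\bar P+\tfrac12B(1-2P),
$$
which proves the claim.

The derivative of $1/(e^{\Delta/\tau}-1)$ in $\tau$ is $\Delta^{-1}(s/\sinh s)^2$ with $s=\Delta/(2\tau)$. This increases with $\tau$, so $S_\tau$ is convex in $\tau$. Hence $S_\tau\le B/2+(\tau-1)P\bar P$ on $[1,2]$, contradicting (13).

**Case 2: $2\le\tau\le4$.** Put $s=P+B$. Since $PB\le s^2/4$, we have $e^\Delta\ge((2-s)/s)^2$, and therefore
$$
S_4\le\tfrac12\big(s+\sqrt{s(2-s)}\big).
$$
Cauchy-Schwarz gives $\sqrt{s(2-s)}+k(1-s)\le\sqrt{1+k^2}$. Taking $k=1$ and $k=0.9$ yields
$$
S_4\le s+0.21,\qquad S_4\le0.95s+0.223. \tag{15}
$$
Also $S_\tau\le\frac\tau4S_4$, because $\tau(e^{\Delta/\tau}-1)$ decreases with $\tau$.

Let $\xi=\tau\zeta/4$. The left side of (13) is at most $\xi(P+B+0.21)$. On the right side, $(\tau-1)\zeta\bar P\ge\xi$. If $\xi\le8$, then also $\zeta/2+\tau\ge\sqrt{8\xi}\ge\xi$, and (13) gives $0.21\xi\ge\bar Q$. So whether or not $\xi\le8$, we have $\xi\ge4.7\bar Q$. It follows that
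$$
\varepsilon z\ge\varepsilon+\frac{4(\tau-1)}{\tau^2}\,\xi\ge\frac12+\frac34\xi\ge4-3.5Q.
$$
By (11) and (9),
$$
Q=q(z)+\delta(z)<\frac{q(z)}P\Big(P+\frac1\tau\Big)\le\frac{q(z)}P\le2e^{-\varepsilon z}.
$$
Thus $Qe^{4-3.5Q}<2$. The left side is log-concave in $Q$ and exceeds $2$ at both $Q=0.05$ and $Q=0.5$. Hence $Q<0.05$, and $z>1+\xi>5.4$.

Now (14) gives
$$
S_\tau\ge0.95P+\frac{0.95^2}{4}(1+5.4B)>0.95s+0.225.
$$
Since $S_\tau\le S_4$, this contradicts (15). Part (a) is proved.

**Case 3: $\tau\ge4$ and $(5\tau)^{\tau+1}\le L$.** By (14), $\omega(\Delta)\ge S_\tau\ge(1+zB)/(4\tau)$. In particular, $e^{\Delta/\tau}\le5\tau$. The mean value theorem gives
$$
S_\tau\le PB\,\tau e^{\Delta(\tau-1)/\tau}\le\tfrac12B\tau(5\tau)^{\tau-1}.
$$
Hence $z\le2\tau^2(5\tau)^{\tau-1}$ and $a\le z+\tau\log(5\tau)\le3\tau^2(5\tau)^{\tau-1}$. But (11) gives $L<a+\log a\le2a<(5\tau)^{\tau+1}$, a contradiction.

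For large $K$, the three cases cover $[\tau_K,(1-\eta)\tau_K^+]$. This proves the first inclusion in (b).

### B.5 Failure at high temperature

Let $\ell=\log L$ and $\tau\ge(1+\eta)\ell/\log\ell$. Choose
$$
a=L+\ell,\qquad z=L-\log\ell.
$$
Then $h(a)\le3$ and $h(z)\ge z(1-1/\ell)$. Put $\theta=e^{-\Delta/\tau}$. For large $K$, we have $\theta\ge\ell^{-\gamma}$ with $\gamma=\gamma(\eta)<1$.

For $u\le z$, (7) gives $q'(a)/\delta(u)\le1/\tau+1/\Delta$. The ratio $\delta(z)/\delta(u)$ is at most $1$, and by (6) it is at most $1/(1+\theta)$ when $u\le z-\Delta$. These bounds also hold for $\tau=\infty$, with $\theta=1$. So (4) gives
$$
\frac{Y(z,a)}z\le\Big(1+\frac3\tau+\frac3\Delta\Big)\Big(\frac1{1+\theta}+\frac\Delta z\Big)\le1-\frac{\ell^{-\gamma}}2+O\Big(\frac{\log\ell}\ell\Big).
$$
For large $K$ this is below $1-1/\ell$, uniformly in $\tau$. Thus $Y<h(z)$, which completes (b).

For $\tau=\infty$, (4) evaluates to $Y=(a-z)\log\frac a{a-z}+h(a)z/a$. At $K=1000$, $a=11$ and $z=4.5$, we get $Y<3.9$ and $h(z)>4.2$. This proves (c). $\square$

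## C Proofs of Theorem 3.2 and the corollaries

Since $H$ is convex and $H(0)=0$, the teacher satisfies
$$
\kappa z_1\le z_2\le z_1\quad\text{at all times.} \tag{16}
$$

**Proof of Theorem 3.2(a).** Let $\psi=q-q(0)$ and $\rho=\psi(a_2)/\psi(a_1)\le1$. We first show that $R\ge\kappa\rho/4$.

By the comparison principle for scalar equations, $\tilde z_2\ge c\tilde z_1$ at all times provided that
$$
\kappa\big(q(a_2)-q(cz)\big)\ge c\big(q(a_1)-q(z)\big)\qquad(0\le z\le a_1). \tag{17}
$$
If $a_2\le\tau L$, take $c=\kappa\rho$. The function $\psi$ is convex on $[0,\tau L]$, and $\kappa z\le a_2$. So $\psi(cz)\le\rho\psi(\kappa z)\le\rho\psi(z)$, which gives (17).

If $a_2>\tau L$, take $c=\kappa/4$. Then $cz\le a_2/4$. By (6) and $M\ge3$,
$$
q(a_2)-q(cz)\ge\tfrac12\bar q(z)\big(1-M^{-3/4}\big)\ge\tfrac14\bar q(z),
$$
which again gives (17). In both cases, $R\ge\tilde z_2/\tilde z_1\ge\kappa\rho/4$.

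It remains to estimate $\rho$. By (6),
$$
\rho=e^{-(a_1-a_2)/\tau}\cdot\frac{\bar q(a_2)}{\bar q(a_1)}\cdot\frac{1-e^{-a_2/\tau}}{1-e^{-a_1/\tau}}. \tag{18}
$$
The middle factor is at least $1$. The last lies in $[\kappa,1]$, by concavity and (16).

We claim that $a_1-a_2\le(1-\kappa)L+\log(2/\kappa)$. If $a_1\le L$, this follows from (16). Otherwise write $a_1=L+s$ and $s'=s-\log(2/\kappa)$. Then
$$
H(\kappa L+s')\le\kappa L+s'+e^{s'}\le\kappa L+\kappa e^s-1\le\kappa H(a_1)=H(a_2),
$$
which proves the claim. Hence $\rho\ge\frac{\kappa^2}2M^{-(1-\kappa)/\tau}$, and the lower bound follows.

For the upper bound, choose $T$ so that $a_1=L$. Then $a_2\le\kappa H(L)\le\kappa L+1$ and $\bar q(a_1)\ge1/2$. So (18) gives $\rho\le2eM^{-(1-\kappa)/\tau}$. The initial velocities in (1) show that $R\to\rho$ as the matched times tend to zero. $\square$

**Proof of Theorem 3.2(b).** From $H(a_2)=L^2=\kappa H(a_1)$, we get
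$$
a_2=L+2\log L+o(1),\qquad a_1-a_2\to\log(1/\kappa).
$$
In particular, $p(a_k)\to1$. On $[0,\alpha a_1]$ we have $H(z)=z+o(1)$, so $z_2/z_1\to\kappa$ at the matched time.

Let $1\le\tau<\infty$. Then $q(\alpha a_1)/q(a_k)\to0$ for $k=1,2$. Since $\tilde z_2\le\tilde z_1$, both student margins have velocity $(1+o(1))\lambda_kq(a_k)$, uniformly up to the matched time. Therefore
$$
\frac{\tilde z_2}{\tilde z_1}=(1+o(1))\,\kappa\,\frac{q(a_2)}{q(a_1)} \tag{19}
$$
throughout this period. The last ratio tends to $1$ if $\tau=1$, and to $\kappa^{1/\tau}$ if $\tau>1$.

For $\tau=\infty$, we have $\tilde z_k=a_k(1-e^{-\lambda_k\tilde t})$. At the matched time, $\tilde z_2=a_2(1-(1-\alpha)^\kappa)$, and $a_2/a_1\to1$. $\square$

**Proof of Corollary 4.1.** By (4), the slope of the curve is $Y(\tilde z,a)/h(a)$. For $K\ge23$,
$$
h(L)p(L)=\tfrac14(L+1-1/M)>1,
$$
so $h'(L)<0$. At any zero of $h'$ we have $h''=-hp'<0$. Thus $h$ is decreasing on $[L,\infty)$. If $\tau_K\le\tau\le4$ and $\tilde z\ge L$, §B gives $Y>h(\tilde z)>h(a)$, so the slope exceeds one.

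If $\tau<\tau_K$, then $E<0$ on an interval to the right of $L$. Indeed, for $\tau\ge1$, $E(a)<0$ forces $a>\tau L$, and for $\tau<1$ we have $E(a)\to1-1/\tau<0$. Choose $a'<a''$ in this interval.

By (1), the gap $a-\tilde z$ decays at asymptotic exponential rate $H(a)q'(a)/T$, which is smaller at $a''$ than at $a'$. For large $\tilde t$, both student margins exceed $L$ and the gap is larger at $a''$. The slope is then below one somewhere between the two points. $\square$

**Proof of Corollary 4.2.** A model predicts $y_1$ when the ratio of its second margin to its first is below $\beta$, and predicts $y_2$ when that ratio is above $\beta$.

For the temperature-$\tau$ student, the ratio tends to $\kappa^{1+1/\tau}<\beta$ by (19). For the teacher it is at least $\kappa$ by (16). Under logit matching it is at least $\kappa a_2/a_1$, which tends to $\kappa$.

For temperature one, choose $\alpha'\in(\beta/\kappa,1)$. By (19), the ratio is $\kappa+o(1)$ until $\tilde z_1=\alpha'a_1$. Afterwards it is at least $\alpha'\kappa-o(1)$, since $\tilde z_2$ increases and $\tilde z_1<a_1$. $\square$

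## D Proof of Theorem 5.1

Let $\mu=\mathbb E[yx]$ and $r=(w^\top\Sigma w)^{1/2}$, and define $\tilde r$ likewise for the student. For standard normal $G$, put $c(r)=\mathbb E\operatorname{sech}^2(rG)$. This function is smooth, positive and decreasing, with $c(r)=1-r^2+O(r^4)$.

Stein's identity gives $\mathbb E[\tanh(w^\top x)x]=c(r)\Sigma w$. Hence the two flows are
$$
\dot w=\mu-c(r)\Sigma w,\qquad \dot{\tilde w}=c_*\Sigma w(T)-c(\tilde r/\tau)\Sigma\tilde w,
$$
where $c_*=c(r(T)/\tau)$. We work in an eigenbasis of $\Sigma$.

**Part (a).** Use the teacher's clock $u=\int_0^tc(r)\,dt'$, and let $U$ correspond to $T$. Put $g(u)=1/c(r)$, extended by zero for $u<0$. Then $w_k=\mu_kb(\lambda_k,u)/\lambda_k$, where
$$
b(\lambda,u)=\lambda\int_0^\infty e^{-\lambda s}g(u-s)\,ds,\qquad \partial_ub=\lambda(g-b).
$$

We first show that $g$ is nondecreasing. Up to the first time that some $b(\lambda_k,u)$ reaches $g(u)$, all these coordinates increase. So $r$ and $g$ are nondecreasing on that interval. This gives $b(\lambda_k,u)\le(1-e^{-\lambda_ku})g(u)<g(u)$, so no such time exists. In particular, $\partial_ub>0$.

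Under logit matching, $\tilde w_k=(1-e^{-\lambda_k\tilde t})w_k(T)$. Matching therefore forces $u<U$. We can write
$$
(1-e^{-\lambda\tilde t})\,b(\lambda,U)-b(\lambda,u)=\lambda\int_0^\infty e^{-\lambda s}D(s)\,ds,
$$
where
$$
D(s)=g(U-s)-g(u-s)-\mathbf 1\{s>\tilde t\}\,g(U+\tilde t-s).
$$
Since $g$ is nondecreasing, $D\ge0$ for $s<\tilde t$ and $D\le0$ for $s>\tilde t$. It is strictly negative on $(\max\{U,\tilde t\},U+\tilde t)$. Matching says that $\int e^{-\lambda_1s}D(s)\,ds=0$. Thus
$$
\int_0^\infty e^{-\lambda_2s}D(s)\,ds=\int_0^\infty e^{-\lambda_1s}\big(e^{(\lambda_1-\lambda_2)s}-e^{(\lambda_1-\lambda_2)\tilde t}\big)D(s)\,ds<0.
$$
This is the inequality $R<1$.

**Part (b).** For small $\eta>0$, take
$$
\Sigma=\operatorname{diag}(\eta^{-1},\eta^{1/2},\eta),\qquad\mu=(\nu,\nu,\sqrt\eta/2),\qquad T=1,\qquad\tilde t=\eta^{-3/4}.
$$
For small $\nu$, we have $\mu^\top\Sigma^{-1}\mu<2/\pi$. So this $\mu$ is realized by the labels $\operatorname{sign}(x^\top\Sigma^{-1}\mu)$, flipped independently with a suitable probability.

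Write $w_k=\mu_kf_k$ and $\tilde w_k=w_k(1)\varphi_k$. Then $f_k(0)=\varphi_k(0)=0$, and
$$
\dot f_k=1-\lambda_kc(r)f_k,\qquad\dot\varphi_k=\lambda_k\big(c_*-c(\tilde r/\tau)\varphi_k\big).
$$
The matching condition is $f_1(t)=f_1(1)\varphi_1(\tilde t)$, and $R=f_2(1)\varphi_2(\tilde t)/f_2(t)$. These equations make sense at $\nu=0$. Since $\dot f_1>0$ by part (a), a matched time and the ratio $R$ vary continuously with $\nu$. It suffices to analyze $\nu=0$ as $\eta\to0$.

*The teacher.* On $[0,1]$, we have $r=\eta f_3/2=\eta t/2+O(\eta^2)$. So $1/c(r)=1+\eta^2t^2/4+O(\eta^3)$, and its time derivative is $O(\eta^2)$. The difference $\sigma=\lambda_1f_1-1/c(r)$ satisfies $\dot\sigma=-\lambda_1c(r)\sigma+O(\eta^2)$. Hence, for each fixed $t\in(0,1]$,
$$
\lambda_1f_1(t)=1+\eta^2t^2/4+O(\eta^3). \tag{20}
$$
Also $f_2(t)=t(1+O(\sqrt\eta))$, uniformly on $(0,1]$.

*The student.* Up to time $\tilde t$, we have $0\le\varphi_3\le\eta\tilde t=\eta^{1/4}$. Thus $\tilde r=O(\eta^{5/4})$, and $c(\tilde r/\tau)=1-o(\eta^2)$ throughout. For $k=1,2$ we have $\lambda_k\tilde t\ge\eta^{-1/4}$, so
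$$
\varphi_k(\tilde t)=c_*+o(\eta^2)=1-\frac{\eta^2}{4\tau^2}+o(\eta^2).
$$

*The comparison.* The matching condition becomes
$$
\lambda_1f_1(t)=1+\frac{\eta^2}4(1-\tau^{-2})+o(\eta^2).
$$
Since $f_1$ increases from zero, this has a unique solution $t\in(0,1)$. By (20), $t\to\sqrt{(1-\tau^{-2})_+}$. Finally, $R=(1+o(1))/t$. This tends to $\tau/\sqrt{\tau^2-1}$ if $\tau>1$, and to infinity otherwise.

*Finite datasets.* Fix $\eta$ and $\nu>0$ with $R>R_0$, and draw $n$ independent examples. As $n\to\infty$, the empirical gradient fields converge almost surely, uniformly on compact sets of teacher and student weights. So both trajectories converge on bounded time intervals. The empirical eigenvectors also converge, because the eigenvalues of $\Sigma$ are distinct.

The teacher's top component crosses the matched value with positive derivative. A nearby matched time therefore exists for large $n$, and $R>R_0$ persists. Fix such a sample and replace each $x_i$ by $(x_i,\epsilon e_i)\in\mathbb R^{3+n}$. The Gram matrix becomes invertible, and the same continuity argument preserves $R>R_0$ for small $\epsilon>0$. $\square$
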